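# Learning Read-Once Formulas One Variable at a Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We give a short, self-contained proof of the theorem of Angluin, Hellerstein and Karpinski [1,2] that read-once formulas over AND, OR and NOT can be learned exactly in time $O(n^4)$, with $O(n^3)$ membership queries and $O(n)$ equivalence queries. As in their theorem, the learner is deterministic, its hypotheses are read-once formulas, and it is told neither which variables occur nor which are negated.

The algorithm maintains a formula for one projection of the target. On receiving a counterexample, it moves the fixed variables toward the counterexample, one at a time. After each move it makes two membership queries for each leaf of its formula, to see whether that leaf still controls the output. If every leaf does, the projection has not changed. Otherwise, the leaves that lost control are exactly those lying under the gate that reads the variable just moved. This tells the algorithm where to insert that variable.

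The proof consists of two lemmas and one loop. It needs no minterms or maxterms, no learner for the monotone case, no reconstruction of a tree from pairwise data, and no uniqueness theorem for read-once representations.

A separate refinement, not needed for the theorem above, lowers the bounds to time $O(n^3)$ and $O(n^2)$ membership queries, still with $O(n)$ equivalence queries.

## 2 Preliminaries

Let $V$ be a set of $n\ge1$ boolean variables. With negations pushed to the leaves, a *read-once formula* is either a constant or an unordered rooted tree whose leaves are literals of distinct variables. Each internal node, or *gate*, is an AND or an OR with at least two children. We always merge adjacent gates of the same type, so AND and OR alternate. We write $g=h$ for equality of trees and $g\equiv h$ for equality of the functions they compute.

A read-once formula is monotone in the values of its literals. The *neutral value* of a gate is 1 for AND and 0 for OR.

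Let $W$ be a nonempty set of variables occurring in a formula $h$. The *pruning* $h[W]$ is obtained by deleting every subtree that contains no variable of $W$, bypassing gates left with one child, and merging. For example, pruning $a\vee(\neg x\wedge(b\vee d))$ to $\{a,b,d\}$ gives $a\vee b\vee d$. Deleting leaves in two stages is the same as deleting them at once, so $h[W][Z]=h[Z]$ for nonempty $Z\subseteq W$.

Fix a read-once formula $f$ over $V$ for the unknown target. If $P$ is an assignment to $V-W$, the *projection* $f_P$ is the function of $W$ obtained by substituting $P$ into $f$.

A *membership query* returns $f(A)$ for a chosen assignment $A$ to $V$. An *equivalence query* submits a read-once formula $g$. It returns "yes" if $g\equiv f$, and otherwise a *counterexample* $B$ with $g(B)\ne f(B)$. The learner must output a read-once formula equivalent to $f$. Time is counted in the usual unit-cost model, where writing a query or traversing a formula takes $O(n)$ steps.

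## 3 Previous results

The proof in [1] begins with monotone formulas. It relates minterms and maxterms to lowest common ancestors, and finds the relevant variables by a closure process that generates minterms and maxterms from one another. It then determines the type of the lowest common ancestor of every pair of variables, and builds a tree from these types. An outer loop extracts the sign of one new variable from each counterexample and reruns the monotone learner on a larger projection.

We keep from that proof the use of projections as hypotheses, with one new variable per counterexample. The outer loop of [1] extends to other unate classes, whereas our argument is specific to read-once formulas. Later algorithms [3,4] handle larger sets of gates by means of justifying assignments, that is, assignments at which the target is sensitive to a given variable.

The closest precedent for our insertion step is due to Voronenko [10, Claim 4 and Theorem 1]. He considers targets that depend on all their variables, and uses an oracle for the parity of the number of ones in a subcube to find a chain of projections. He then restores the variables one at a time, with linearly many queries for each. Growing such a tree by inserting leaves is also familiar from cograph recognition [8].

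The other ingredients have precedents as well. Chistikov and Voronenko [7, Lemma 2] use checking tests to certify that a projection equals a hypothesis, and tests of linear size are known for our class [5]. The assignments $T_z$ below are the standard path-sensitizing assignments, used for example in [9]. Lemma 2 is folklore; compare [6, Proposition 3].

Our contribution is the observation that, when a projection moves by one bit, a single set of queries either certifies that it is unchanged or gives the enlarged formula explicitly. A counterexample can therefore drive the insertion directly. We do not know of an earlier statement of the quadratic bound in Theorem 4. None of the cited results is used in the proofs below.

## 4 Learning read-once formulas by insertion

**Theorem 1** *Read-once formulas over AND, OR and NOT on $n$ variables can be learned exactly in time $O(n^4)$, using $O(n^3)$ membership queries and at most $n+1$ equivalence queries.*

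The algorithm maintains a nonempty set $W$ of variables occurring in $f$, an assignment $P$ to $V-W$, and a formula $g$, such that

$$g=f[W]\qquad\text{and}\qquad f_P\equiv g. \tag{1}$$

The first lemma says when a projection is a pruning.

**Lemma 2** *Let $W$ be nonempty and let $P$ be an assignment to $V-W$. If $f_P$ depends on every variable of $W$, then $f_P\equiv f[W]$.*

*Proof.* Every variable of $W$ occurs in $f$. Consider a maximal subtree of $f$ containing no variable of $W$. Under $P$ it is a constant, and its parent has some variable of $W$ below it. The constant must be neutral for the parent. Otherwise the parent would be constant too, and $f_P$ would not depend on that variable. So deleting all these subtrees leaves the function $f_P$ unchanged, and the result is $f[W]$. ∎

We now describe the queries. For $z\in W$, let $T_z$ be the assignment to $W-\{z\}$ that gives each other leaf of $g$ the neutral value of its lowest common ancestor with $z$. In a subtree hanging off the path from $z$ to the root, all leaves then have the same value. The subtree takes that value, which is neutral for the gate where it hangs. The same holds for any part of the subtree that survives a pruning. Hence

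$$T_z\text{ reduces }g[Z]\text{ to the literal of }z,\quad\text{whenever }z\in Z\subseteq W. \tag{2}$$

An assignment $Q$ to $V-W$ *blocks $z$ with value $c$* if $f$ equals $c$ on both total assignments that extend $Q$ and $T_z$. Let $K(Q)$ be the set of variables of $W$ that $Q$ blocks, with either value. Given $g$, this set can be found with $2|W|$ membership queries.

**Lemma 3** *Assume (1). Let $Q$ differ from $P$ in just one variable $x$, and let $K=K(Q)$.*

*(a) If $K$ is empty, then $f_Q\equiv g$.*

*(b) Suppose $Q$ blocks $z$ with value $c$. Let $\ell$ be the literal of $x$ that has value $c$ under $Q$. Form $g'$ from $g[(W-K)\cup\{z\}]$ by replacing the leaf of $z$ with*

$$\ell\wedge g[K]\ \text{ if }c=0,\qquad\qquad \ell\vee g[K]\ \text{ if }c=1.$$

*Then $g'=f[W\cup\{x\}]$ and $f_R\equiv g'$, where $R$ is $P$ with $x$ left unassigned.*

*Proof.* If $f_Q\equiv g$, then $K$ is empty by (2). It therefore suffices to assume $f_Q\not\equiv g$, and to prove that $K$ is nonempty and that (b) holds.

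Since $f_P\not\equiv f_Q$, the function $f_R$ depends on $x$. It also depends on every variable of $W$, because its projection $f_P\equiv g$ does, by (2). Put $F=f[W\cup\{x\}]$. Then $F[W]=g$, and Lemma 2 gives $f_R\equiv F$.

Let $\lambda$ be the literal of $x$ in $F$ and let $v$ be its parent, which exists because $W$ is nonempty. Let $L\neq\emptyset$ be the set of variables other than $x$ below $v$. We treat the case that $v$ is an AND. The other case follows by exchanging AND with OR, 0 with 1, and $\le$ with $\ge$.

The subtree at $v$ is $\lambda\wedge g[L]$. Setting $\lambda=1$ turns $F$ into $g$, so $Q$ must set $\lambda=0$. Thus $Q$ forces $v$ to 0, and $f_Q\le g$ by monotonicity. We determine which variables $y\in W$ are blocked.

- If $y\in L$, then $f_Q$ does not depend on $y$, so $y$ is blocked. It is blocked with value 0, since $f_Q\le g$ and $g$ is 0 on one extension of $T_y$.
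- If $y\notin L$, then $v$ is not the root. Its parent is an OR, for which 0 is neutral, so $f_Q\equiv F[W-L]=g[W-L]$. By (2), $y$ is not blocked.

Hence $K=L\ne\emptyset$, and in (b) we have $c=0$ and $\ell=\lambda$. Pruning $F$ to $(W-K)\cup\{z\}$ shrinks the subtree at $v$ to the leaf of $z$ and changes nothing else. The result is $g[(W-K)\cup\{z\}]$, and the construction of $g'$ puts the subtree back. So $g'=F$. ∎

*Proof of Theorem 1.* The algorithm first queries $f$ on the all-zero assignment and submits the answer, as a constant formula, to the equivalence oracle. If the reply is "yes", it stops. Otherwise it changes the all-zero assignment into the counterexample one bit at a time, querying $f$ at each step, until changing some variable $x$ changes the value. Let $W=\{x\}$ and let $P$ be the current assignment to the other variables. Then $f_P$ is a known literal $g$ of $x$, and (1) holds by Lemma 2.

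Each subsequent round begins with an equivalence query on $g$. If the reply is "yes", the algorithm outputs $g$. Given a counterexample $B$, it repeats the following step. It picks a variable $x\notin W$ on which $P$ and $B$ differ, lets $Q$ be $P$ with $x$ flipped, and computes $K(Q)$.

- If $K(Q)$ is empty, it replaces $P$ by $Q$ and continues.
- Otherwise it replaces $(W,P,g)$ by $(W\cup\{x\},R,g')$ from Lemma 3(b), and the round ends.

Both cases preserve (1), by Lemma 3. The second case must eventually occur. If it did not, $P$ would come to agree with $B$ on $V-W$, and (1) would give $f(B)=g(B)$.

Every round that receives a counterexample thus enlarges $W$. There are at most $n-1$ such rounds, and so at most $n+1$ equivalence queries in all. A round has at most $n$ steps, each making at most $2n$ membership queries. Each query, and each new formula $g'$, is constructed in time $O(n)$ by traversing $g$. The totals are $O(n^3)$ membership queries and time $O(n^4)$. ∎

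## 5 Reducing the number of membership queries

A round only needs to locate the first step at which some variable is blocked. After one pass over the counterexample, this can be done without testing every variable at every step.

**Theorem 4** *Read-once formulas over AND, OR and NOT on $n$ variables can be learned exactly in time $O(n^3)$, using $O(n^2)$ membership queries and at most $n+1$ equivalence queries.*

*Proof.* We carry out a round with $O(n)$ membership queries, each prepared in time $O(n)$.

Let $B$ be the counterexample and let $b=f(B)$. Go once through the variables $y\notin W$ with $B(y)\ne P(y)$, resetting $B(y)$ to $P(y)$ whenever this keeps $f(B)=b$. Since $g(B)$ does not change, $B$ remains a counterexample. If $y$ was not reset, then at some assignment, changing $y$ from $P(y)$ to $B(y)$ changes $f$ from $1-b$ to $b$. By monotonicity, the literal of $y$ in $f$ has value $b$ under $B$.

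Let $P=P_0,P_1,\dots,P_m$ be the walk from $P$ to the new $B$ on $V-W$, flipping one differing variable at a time. Every step changes a literal to $b$. So, for a fixed assignment to $W$, once $f$ has value $b$ it keeps that value. The two queries that test a variable $z$ have values 0 and 1 at $P_0$. If they later agree, both equal $b$ from then on. Therefore

$$\emptyset=K(P_0)\subseteq K(P_1)\subseteq\dots\subseteq K(P_m). \tag{3}$$

The proof of Theorem 1 shows that one of these sets is nonempty, so $K(P_m)$ is.

Set $j=m$. For each $z\in W$ in turn, decrease $j$ by one as long as $z\in K(P_{j-1})$. The set $K(P_j)$ stays nonempty, so $j\ge1$ throughout. At the end $K(P_{j-1})$ is empty, by (3). Each test costs two queries and either decreases $j$ or finishes with one $z$, so there are at most $m+|W|\le n$ tests.

Repeated use of Lemma 3(a) gives $f_{P_{j-1}}\equiv g$. Compute $K(P_j)$ with $2|W|$ more queries, and end the round by applying Lemma 3(b) to $P_{j-1}$ and $P_j$. ∎

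The bounds of [1] for the monotone case now follow as a consequence.

**Corollary 5** *Monotone read-once formulas over AND and OR on $n$ variables can be learned exactly in time $O(n^3)$, using $O(n^2)$ membership queries and no equivalence queries.*

*Proof.* If $f$ has the same value on the all-zero and all-one assignments, it is constant. Otherwise a walk between them establishes (1), as before.

In each round, let $Q_0$ and $Q_1$ be the all-zero and all-one assignments to $V-W$, and compute $K(Q_0)$ and $K(Q_1)$. A walk from $P$ to $Q_b$ changes literals only to $b$, so it satisfies (3). If some $K(Q_b)$ is nonempty, the search above inserts a variable. If both are empty, (3) and Lemma 3(a) give $f_{Q_0}\equiv g\equiv f_{Q_1}$. Then $f\equiv g$ by monotonicity, and the algorithm outputs $g$. ∎

## 6 Open problems

For monotone formulas and membership queries alone, counting gives a lower bound of $\Omega(n\log n)$ queries [1]. Our method spends $O(n)$ queries on each insertion and does not close the gap. Can an insertion be made with polylogarithmically many queries, amortized over the whole run?

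Both lemmas rely on the fact that a constant input to an AND or OR gate is either neutral or decides the gate. Threshold gates lack this property. It would be interesting to find an equally short proof of the learning theorem of [4] for read-once threshold formulas.
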